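# A Short Proof of the Stochastic $R_0$ Characterization of Coercive Expected Residuals for Equicoercive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Chen proved that an equicoercive function is a stochastic $R_0$ function if and only if the expected residual of its complementarity problem, defined by the min function, is coercive on the nonnegative orthant. We give a short, self-contained proof of this theorem by showing that both properties are equivalent to coercivity of the worst-case residual over the support. The whole proof uses equicoercivity once and Fatou's lemma once. Two examples show that each implication can fail without equicoercivity.

**Keywords** Stochastic nonlinear complementarity problem · Expected residual minimization · Stochastic $R_0$ function · Worst-case residual

## 1 Introduction

Let $\omega$ be a random vector with values in $\Omega\subseteq R^m$ and distribution $\mathcal P$, and let $F:R^n\times\Omega\to R^n$. The *stochastic nonlinear complementarity problem* (SNCP) asks for a vector $x$ with

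$$x\ge 0,\quad F(x,\omega)\ge 0,\quad x^TF(x,\omega)=0,\quad \omega\in\Omega. \tag{1}$$

With only one scenario, this is the classical nonlinear complementarity problem treated in [1]. For each $\omega$, the three conditions in (1) hold exactly when the componentwise minimum

$$\Phi(x,\omega):=\min(x,F(x,\omega))$$

vanishes. Usually no single $x$ works for all scenarios. The *expected residual minimization* (ERM) formulation of Chen and Fukushima [2] therefore replaces (1) by

$$\min_{x\in R^n_+} f(x):=E[\|\Phi(x,\omega)\|^2]. \tag{2}$$

The usual route to existence and boundedness of solutions of (2) is coercivity of $f$. For affine $F$, Fang, Chen and Fukushima [3] studied these questions through stochastic $R_0$ matrices, and Che, Qi and Wei [4] later treated tensors. The nonlinear result is due to Zhang and Chen [5, Theorem 2.1]: *if $F$ is equicoercive on $R^n_+$, then $f$ is coercive on $R^n_+$ if and only if $F$ is a stochastic $R_0$ function on $R^n_+$.* (Our $f$ is their $f_1$.) Their proof, the only earlier one known to us, handles the two implications by separate arguments by contradiction, each with two cases.

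We prove the same theorem by comparing both properties with coercivity of the *worst-case residual*

$$\rho(x):=\sup_{\omega\in S}\|\Phi(x,\omega)\|\in[0,\infty], \tag{3}$$

where $S$ is the support of the distribution. If $\rho$ is not coercive, both properties fail by inspection. If $\rho$ is coercive, one application of equicoercivity gives both. Neither property has to be deduced from the other.

The two tools in our proof, equicoercivity and Fatou's lemma, are those of [5]. The closest antecedent of (3) is the uniform bound on the support in [5, (8)], an intermediate claim in the 'only if' part there. Worst-case residuals also serve as objective functions in the robust complementarity models of Xie and Shanbhag [6], who use the gap function. Our contribution is to make $\rho$ the common criterion, which shortens the proof and adds a third equivalent condition to the theorem.

Section 2 contains the definitions, the proof and a comparison with [5]. Section 3 shows by examples that equicoercivity cannot be dropped from either implication.

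We write $\|\cdot\|$ for the Euclidean norm, $z_+$ for $\max(z,0)$ and $\langle 1,n\rangle$ for $\{1,\dots,n\}$. A sequence $\{x^k\}\subseteq R^n_+$ is *escaping* if $\|x^k\|\to\infty$. A function $g:R^n_+\to[0,\infty]$ is *coercive* if $g(x)\to\infty$ as $\|x\|\to\infty$, or equivalently, if $g$ is bounded on no escaping sequence. The support $S=\operatorname{supp}\Omega$ consists of the points of $\Omega$ all of whose neighborhoods have positive probability. Since $\Omega\setminus S$ is covered by countably many balls of probability zero, $\mathcal P\{S\}=1$. Our standing assumption is the following.

**Assumption A** For each $x\in R^n_+$, the function $F(x,\cdot)$ is measurable.

**Remark 1.1** Assumption A1 of [5] also requires continuity in $x$ for almost every $\omega$ and finite second moments. Neither is used below, and $f$ may take the value $\infty$.

## 2 Coercivity of ERM for SNCP

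We first recall the two notions in the theorem, for the domain $R^n_+$, and then give the proof.

### 2.1 Stochastic $R_0$ Function and Equicoercivity

**Definition 2.1** (See [5, Definition 2.2]) $F$ is a *stochastic $R_0$ function* on $R^n_+$ if every escaping sequence $\{x^k\}$ with

$$\limsup_{k\to\infty}\|(-F(x^k,\omega))_+\|<\infty\quad\text{a.e.} \tag{4}$$

also satisfies

$$\mathcal P\Big\{\omega:\limsup_{k\to\infty}\Phi_i(x^k,\omega)=+\infty\Big\}>0\quad\text{for some } i\in\langle 1,n\rangle. \tag{5}$$

The definition in [5] lists the further premise $\limsup_{k\to\infty}\|(-x^k)_+\|<\infty$, which is automatic on $R^n_+$. When $\Omega$ is a single point, Definition 2.1 is the usual definition of an *$R_0$ function* on $R^n_+$.

**Definition 2.2** (See [5, Definition 2.3]) $F$ is *equicoercive* on $R^n_+$ if the following holds for each $i\in\langle 1,n\rangle$ and each $\ell\in\{-\infty,+\infty\}$. Whenever $\{x^k\}$ is escaping, $\{\omega^k\}\subseteq S$ and $F_i(x^k,\omega^k)\to\ell$, some subsequence $\{x^{k_j}\}$ satisfies

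$$\mathcal P\{\omega: F_i(x^{k_j},\omega)\to\ell\}>0.$$

In [5], the case $\ell=-\infty$ is written in the equivalent form $(-F_i)_+\to\infty$.

### 2.2 Characterization by the Worst-Case Residual

The equivalence of (i) and (ii) below is the theorem of Zhang and Chen.

**Theorem 2.1** *For a function $F$ that is equicoercive on $R^n_+$, the following are equivalent:*

(i) *$f$ is coercive on $R^n_+$;*

(ii) *$F$ is a stochastic $R_0$ function on $R^n_+$;*

(iii) *$\rho$ is coercive on $R^n_+$.*

*Proof* Suppose that (iii) fails, so that $\rho(x^k)\le C<\infty$ on some escaping sequence. Since $\mathcal P\{S\}=1$, we have $f(x^k)\le C^2$, and (i) fails. For $\omega\in S$ and all $i,k$, we have $|\Phi_i(x^k,\omega)|\le C$, and hence $F_i(x^k,\omega)\ge -C$. Thus (4) holds and (5) does not, so (ii) fails.

Suppose that (iii) holds, and let $\{x^k\}$ be any escaping sequence. Since $\rho(x^k)\to\infty$, we can choose $\omega^k\in S$ with $\|\Phi(x^k,\omega^k)\|\to\infty$. Along a subsequence, a fixed component $\min(x_i^k,F_i(x^k,\omega^k))$ tends to some $\ell\in\{-\infty,+\infty\}$. As $x_i^k\ge0$, along this subsequence $F_i(x^k,\omega^k)\to\ell$, and also $x_i^k\to+\infty$ if $\ell=+\infty$. Equicoercivity gives a further subsequence $\{x^{k_j}\}$ such that, for all $\omega$ in a set of positive probability,

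$$F_i(x^{k_j},\omega)\to\ell,\quad\text{and hence}\quad \Phi_i(x^{k_j},\omega)\to\ell. \tag{6}$$

The original sequence therefore violates (4) if $\ell=-\infty$ and satisfies (5) if $\ell=+\infty$. This proves (ii). By Fatou's lemma and (6),

$$\liminf_{j\to\infty}f(x^{k_j})\ge E\Big[\liminf_{j\to\infty}\Phi_i(x^{k_j},\omega)^2\Big]=\infty.$$

So $f$ is bounded on no escaping sequence, which proves (i). $\square$

**Remark 2.1** The proof in [5] applies equicoercivity four times, once for each sign in each implication, and applies Fatou's lemma twice. Each implication there is an argument by contradiction with a second one inside it.

- The 'if' part must first derive (4) from boundedness of $f(x^k)$. It must then turn the upper limit in (5) into a limit along a subsequence that does not depend on $\omega$.
- The 'only if' part must upgrade bounds that depend on $\omega$ to a bound that is uniform on $S$.

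Starting from $\rho$ replaces these three steps by the single step (6). In the first paragraph of our proof, the uniform bound is the hypothesis. In the second, we obtain a limit directly, and the required statements about upper limits are immediate from it.

**Remark 2.2** The same proof applies to $E[\|\Phi(x,\omega)\|^p]$ for any $0<p<\infty$. As in [5, Corollary 2.1], the theorem also holds when the min function in (2) is replaced by the Fischer–Burmeister function $a+b-\sqrt{a^2+b^2}$. Indeed, the absolute value of this function lies between two positive constant multiples of $|\min(a,b)|$ for all real $a,b$ [7].

Condition (iii) also reduces [5, Proposition 2.2], which has a separate proof there, to one inequality.

**Corollary 2.1** *Let $F$ be equicoercive on $R^n_+$, and let $F(\cdot,\bar\omega)$ be an $R_0$ function on $R^n_+$ for some $\bar\omega\in S$. Then* (i)–(iii) *hold.*

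*Proof* A problem with one scenario is trivially equicoercive. Theorem 2.1 for the single scenario $\bar\omega$ shows that $\|\Phi(\cdot,\bar\omega)\|$ is coercive. Since $\rho\ge\|\Phi(\cdot,\bar\omega)\|$, condition (iii) holds for $F$, and hence so do (i) and (ii). $\square$

## 3 Examples without Equicoercivity

The first paragraph of the proof of Theorem 2.1 does not use equicoercivity, so each of (i) and (ii) always implies (iii). We now show that neither of (i) and (ii) implies the other in general. In both examples, $n=1$ and $\omega$ is uniformly distributed on $\Omega=[0,1]$. Both functions are continuous in $x$ and have finite second moments, so they satisfy Assumption A1 of [5].

The first example uses a shrinking spike. The idea is taken from [5, Example 2.2], where the example is credited to Lin, Chen and Fukushima [8].

**Example 3.1** Let $F(x,\omega)=x(1-x\omega)_+$. For $x\ge0$ we have $0\le F(x,\omega)\le x$, so $\Phi=F$ on $R_+\times\Omega$. For $x\ge1$,

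$$f(x)=x^2\int_0^{1/x}(1-x\omega)^2\,d\omega=\frac x3,$$

so $f$ is coercive. The sequence $x^k=k$ satisfies (4). It violates (5), because $\Phi(k,\omega)=0$ whenever $\omega>0$ and $k\ge1/\omega$. Thus (i) holds and (ii) fails.

The second example uses the standard fact that independent copies of an unbounded random variable form an almost surely unbounded sequence.

**Example 3.2** Let $\xi_0,\xi_1,\dots:\Omega\to R_+$ be independent exponential random variables with mean one, and put

$$F(x,\omega)=\sum_{j\ge0}\xi_j(\omega)\,(1-|x-j|)_+ .$$

For $x\ge0$, this is a convex combination of two consecutive $\xi_j$. Since $0\le\Phi\le F$ on $R_+\times\Omega$, we get $f(x)\le E[\xi_0^2]=2$, and (i) fails.

Given any escaping sequence, pass to a subsequence $\{x^k\}$ whose nearest integers $j_k$ are distinct. Then $F(x^k,\omega)\ge\xi_{j_k}(\omega)/2$. By independence, for every positive integer $M$,

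$$\mathcal P\{\omega:\xi_{j_k}(\omega)\le M\text{ for all }k\}=\lim_{N\to\infty}(1-e^{-M})^N=0.$$

Hence $\limsup_{k\to\infty}F(x^k,\omega)=\infty$ a.e. Since $x^k\to\infty$, condition (5) holds for the subsequence, and therefore for the original sequence. Thus (ii) holds.
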